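# Acceleration under Hidden Partial Strong Convexity: The Optimal Rate Is $\kappa^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods minimize smooth strongly convex functions in $\Theta(\sqrt\kappa\log\frac1\epsilon)$ steps, but need $\Theta(\kappa\log\frac1\epsilon)$ steps under the Polyak–Łojasiewicz (PL) condition. To explain why momentum helps in neural network training, Liao and Kyrillidis introduced an intermediate class, in which the objective is strongly convex in a part of the parameters that the algorithm does not know. They proved acceleration when the other parameters have a vanishing influence on the loss. We remove this restriction and determine the complexity of the smooth class: it is $\Theta(\kappa^{3/4}\log\frac1\epsilon)$. Nesterov's momentum with a randomly scaled extrapolation attains this rate, and no randomized first-order method improves on it. More generally, we find the optimal dependence on the coupling between the two parts. The upper bound extends to non-smooth models with arbitrarily large coupling, and to smooth objectives whose convex part cannot reach the global minimum alone.

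## 1 Introduction

Momentum accelerates the training of models whose losses are far from convex. The usual substitute for convexity, the PL condition, cannot account for this, because gradient descent is already optimal for smooth PL functions (Yue et al., 2023). An explanation needs more structure.

Liao and Kyrillidis (2024) found such structure in the last layer of a network. They study
$$\min_{x,u} f(x,u),$$
where $f$ is strongly convex in $x$, and minimizing over $x$ alone reaches the global minimum for every $u$. The algorithm does not know the partition and updates all parameters alike. They show that Nesterov's momentum converges at rate $1-\Theta(1/\sqrt\kappa)$ when the effect of $u$ can be treated as a small error. In terms of the coupling $\rho$ defined in Section 2, they require $\rho=O(\kappa^{-3/8})$. The gradient in $u$ is then a vanishing fraction of the gradient in $x$.

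For a general smooth objective in this class, $\rho$ can be as large as $\sqrt\kappa$. This leaves the basic question open: *does hidden partial strong convexity permit acceleration by itself, and if so, how much?*

**Our contribution.** It does, and the optimal rate is neither the convex rate nor the PL rate.

**Theorem (informal statement of Theorems 1 and 2).** *Consider $L$-smooth functions that are $\mu$-strongly convex along an unknown subspace, every translate of which contains a global minimizer. Let $\kappa=L/\mu$. The number of gradient queries needed to reduce the optimality gap by a factor $\epsilon$ is*
$$\Theta\big(\kappa^{3/4}\log(1/\epsilon)\big).$$
*If the coupling is at most $\rho$, where $\rho$ lies between an absolute constant and $\sqrt\kappa$, the number is $\Theta(\sqrt{\kappa\rho}\log(1/\epsilon))$. Randomized Nesterov momentum attains both bounds.*

Momentum therefore gains a factor $\kappa^{1/4}$ over gradient descent on the whole class. Not knowing the partition costs another factor $\kappa^{1/4}$, and no first-order method can avoid this cost by learning the partition.

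We give two further results. Theorem 3 drops the assumption that $x$ alone can reach the global minimum. For smooth objectives and the randomized method, this answers the first open question of Liao and Kyrillidis. Theorem 4 treats their non-smooth, local setting with no smallness condition on the coupling.

### 1.1 Related Works

**Acceleration without convexity.** Accelerated rates are known under quasar-convexity (Hinder et al., 2020; Wang and Wibisono, 2023) and under aiming conditions (Gupta and Wojtowytsch, 2025; Hermant, 2026). These conditions compare the gradient with the direction to a fixed minimizer or to the nearest one. In our class, the available minimizer can move $\sqrt\kappa$ times faster than the iterate. Kassing and Weissmann (2024) obtain local acceleration under the PL condition, and Wang et al. (2021) treat nearly quadratic network losses.

**Randomized momentum.** Exponential waiting times were introduced into Nesterov's method by Even et al. (2021). Wang and Wibisono (2023) and Hermant et al. (2026) use them for non-convex problems. Our iteration is a simple form of this idea, and identity (5) below is the exponential scaling lemma of Zhang and Cutkosky (2024). Our Lyapunov function has the classical form (Bansal and Gupta, 2019), with the moving reference point of Liao and Kyrillidis.

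**Lower bounds.** We use zero-chains and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020), geometrically weighted PL chains (Yue et al., 2023), and the insertion of convex chains between non-convex links (Li et al., 2021). The preservation of smoothness by convex envelopes is also known (Kirchheim and Kristensen, 2001). The new step realizes a hard PL function as the only visible portion of a partially strongly convex function, with sharp control of the constants.

## 2 Problem Setup and Assumptions

**Notations.** Norms are Euclidean. Let $\mathbb R^d=\mathcal X\oplus\mathcal X^\perp$, and write $w=(x,u)$ and $\nabla f=(\nabla_1f,\nabla_2f)$ accordingly. The subspace $\mathcal X$ is unknown to the algorithm. Liao and Kyrillidis define partitions through subsets of coordinates, but their application to deep networks requires a rotated subspace, so we allow any subspace.

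The function $f$ is locally Lipschitz. If it is not differentiable, $\nabla f$ denotes a Borel map whose first part is the partial gradient in $x$ and which satisfies
$$\tfrac{d}{ds}f(w+sv)=\langle\nabla f(w+sv),v\rangle$$
for all $w,v$ and almost every $s$. Backpropagation in ReLU networks obeys this chain rule (Bolte and Pauwels, 2021). We write $f^\star=\inf f$ and $\kappa=L/\mu$.

**Assumption 1.** For every $u$, the function $f(\cdot,u)$ is $\mu$-strongly convex and $L$-smooth. Its minimizer is denoted by $x^\star(u)$.

**Assumption 2.** For every $u$, $f(x^\star(u),u)=f^\star$.

**Assumption 3 (coupling $\rho$).** For every $w$, $\|\nabla_2f(w)\|^2\le2\mu\rho^2(f(w)-f^\star)$.

**Assumption 4.** The function $f$ is $L$-smooth in all variables.

Assumption 4 implies Assumption 3 with $\rho=\sqrt\kappa$, so in the smooth case we always take $\rho\le\sqrt\kappa$. The assumptions of Liao and Kyrillidis imply Assumptions 1–3 near the initialization, with $\rho^2=G_1^2L_2/\mu$ in their notation.

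Let $s_0,s_1,\dots$ be independent exponential random variables with mean one. Starting from $w_0=(x_0,u_0)$ and $v_0=0$, *randomized Nesterov momentum* iterates
$$y_k=w_k+s_k\beta v_k,\qquad g_k=\nabla f(y_k),\qquad w_{k+1}=y_k-\eta g_k,\qquad v_{k+1}=\beta v_k-\eta g_k.\tag{1}$$
Setting $s_k=1$ gives the usual method. For a step size $\eta$, we put
$$\Lambda=1+\rho,\qquad a=\frac1{16}\sqrt{\frac{\eta\mu}{\Lambda}},\qquad \beta=1-8a\Lambda.\tag{2}$$
Finally, let $\Delta=f(w_0)-\min_xf(x,u_0)$. Under Assumption 2, this is the initial optimality gap.

## 3 Optimal Convergence under Partial Strong Convexity

### 3.1 Warmup: Two Baselines

Assumptions 1 and 2 give the PL inequality $\|\nabla_1f\|^2\ge2\mu(f-f^\star)$. Under Assumption 4, gradient descent thus needs $O(\kappa\log\frac1\epsilon)$ steps. A method that knows $\mathcal X$ can freeze $u$ and needs only $O(\sqrt\kappa\log\frac1\epsilon)$ steps. The complexity with $\mathcal X$ hidden lies strictly between these baselines.

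### 3.2 Acceleration and Its Optimality

**Theorem 1.** *Let Assumptions 1–4 hold, and run (1)–(2) with $\eta=1/(2L)$. Then*
$$\mathbb Ef(w_k)-f^\star\le2\Big(1+\frac1{16\sqrt{2\kappa(1+\rho)}}\Big)^{-k}\Delta.$$

The choice $\rho=\sqrt\kappa$ is always valid. It gives $1-\beta=\Theta(\kappa^{-1/4})$ and the rate $1-\Theta(\kappa^{-3/4})$.

For the lower bound, a *randomized first-order algorithm* chooses each query as a measurable function of a random seed and of the values and gradients seen so far. It may know $\mu$, $L$, $\rho$ and $f^\star$. Its output counts as a query.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $C\le\rho\le\sqrt{L/\mu}$ and $T\ge1$, and let $d$ be sufficiently large. For every randomized first-order algorithm, there is a function $f$ on $\mathbb R^d$ satisfying Assumptions 1–4 such that, with probability at least $9/10$, the first $T$ queries obey*
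$$\min_{t\le T}f(w_t)-f^\star\ge\frac16\exp\Big(-\frac{CT}{\sqrt{\kappa\rho}}\Big)\big(f(0)-f^\star\big).$$

By Markov's inequality and these two theorems, for every $\epsilon\le1/36$ the complexity of reaching relative accuracy $\epsilon$ with probability $1/2$ is $\Theta(\sqrt{\kappa\rho}\log\frac1\epsilon)$. Taking $\rho=\sqrt\kappa$ gives the exponent $3/4$. For methods that commute with rotations, the lower bound also holds when $\mathcal X$ is a coordinate subspace.

Next, we drop Assumption 2.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and suppose that $\bar f:=\sup_u\min_xf(x,u)$ is finite. Run (1)–(2) with $\eta=1/(2L)$ and $\rho=\sqrt\kappa$. Then*
$$\mathbb Ef(w_k)\le\bar f+2\Big(1+\frac1{32\kappa^{3/4}}\Big)^{-k}\Delta.$$

The level $\bar f$ cannot be lowered in general. If the supremum is attained at $u_0$, then $(x^\star(u_0),u_0)$ is a stationary point with value $\bar f$.

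Finally, we drop Assumption 4 and impose the others only locally.

**Theorem 4.** *Let $\mathcal B=\mathcal B_1\times\mathcal B_2$ be closed and convex and contain the ball of radius $R\le\infty$ around $w_0$. Suppose that Assumptions 1 and 2 hold for $u\in\mathcal B_2$, with $x^\star(u)\in\mathcal B_1$, and that Assumption 3 holds on $\mathcal B$ for some $\rho\ge0$. Run (1)–(2) with*
$$\eta=\min\Big\{\frac1{2L},\ \frac1{216^2\mu\rho^4\Lambda}\Big\}.$$
*Let $\mathcal E$ be the event that all $w_k$ and $y_k$ lie in $\mathcal B$. Then*
$$\mathbb P(\mathcal E)\ge1-\frac{500}{R}\sqrt{\frac{\Lambda\Delta}{\mu}},\qquad \mathbb E\big[(f(w_k)-f^\star)\mathbf 1_{\mathcal E}\big]\le2(1+a/2)^{-k}\Delta.$$

Here $1/a=O(\sqrt{\kappa(1+\rho)}+\rho^3)$. The $\sqrt\kappa$ rate therefore holds for every constant coupling, however large. By Theorem 2, the rate is also optimal for $C\le\rho\le\kappa^{1/5}$.

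### 3.3 Technical Difficulty

**Difficulty 1.** *The reference point $x^\star(u)$ can move much faster than the iterate, so its motion is not a small error.*

We bound its speed and pay for the motion with additional damping. Without Assumption 2, we replace $x^\star$ by a slower reference point.

**Lemma 1.** *(i) Under Assumptions 1–3, $x^\star$ is $\rho$-Lipschitz. (ii) Under the hypotheses of Theorem 3, there is a $\sqrt\kappa$-Lipschitz map $\hat x$ with $f(\hat x(u),u)\le\bar f$ for all $u$.*

**Difficulty 2.** *The usual analysis needs convexity along the extrapolation direction, which here mixes $x$ and $u$.*

Random scaling replaces this inequality by an identity in expectation.

**Difficulty 3.** *A hard function must be strongly convex along $\mathcal X$ everywhere, and yet its gradients must not reveal $\mathcal X$.*

We tilt $\mathcal X$ toward directions that no gradient identifies. We then complete the function in the unexplored region by a convex envelope.

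### 3.4 Proof Overview

For the upper bounds, let $\hat x$ be the map in Lemma 1(ii) for Theorem 3, and let $\hat x=x^\star$ and $\bar f=f^\star$ otherwise. Normalize $\bar f=0$ and define
$$\xi(x,u)=(x-\hat x(u),0),\qquad P_k=\frac{\|v_k+a\xi(w_k)\|^2}{2\eta},\qquad\phi_k=f(w_k)+(1-a)P_k.$$
The field $\xi$ is $\Lambda$-Lipschitz. Strong convexity in $x$ gives
$$\langle\nabla f(w),\xi(w)\rangle-\frac\mu2\|\xi(w)\|^2\ge f(w).\tag{3}$$
The following lemma controls one step. We write $\mathbb E_k$ for expectation over $s_k$.

**Lemma 2.** *Suppose that $\xi$ is $\Lambda$-Lipschitz, that $\eta\mu\Lambda\le1$, and that $\nabla f$ has at most linear growth. Then $\mathbb E_kZ_k\le\phi_k$, where*
$$Z_k=f(y_k)+P_{k+1}-\frac34\eta\|g_k\|^2+a\Big(\langle g_k,\xi(y_k)\rangle-\frac\mu2\|\xi(y_k)\|^2\Big).\tag{4}$$

Together with (3) and the descent of the gradient step, this makes $\phi_k$ contract in expectation. Appendix A gives the details.

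For the lower bound, we start from a PL chain with condition number of order $N$. Each constant-factor reduction of its value requires passing $N$ links. We lengthen each link by a convex chain of length $\tau$, which raises the curvature to order $\tau^2$. We then hide the result inside a partially strongly convex function with
$$\mu\asymp1/N,\qquad L\lesssim N+\tau^2,\qquad\rho\lesssim N.$$
Each reduction now costs $N\tau\asymp\sqrt{\kappa\rho}$ queries. Appendix B gives the construction.

## 4 Realization of Assumptions 1–3

### 4.1 Additive Model

Let $f(x,u)=\frac12\|A_1x+\mathrm{ReLU}(A_2u)-b\|^2$ with $A_1$ invertible, and use the convention $\mathrm{ReLU}'(0)=0$. The Hessian in $x$ is $A_1^\top A_1$, the minimum over $x$ is zero, and $\|\nabla_2f\|^2\le2\sigma_{\max}(A_2)^2f$. Assumptions 1–3 therefore hold globally with
$$\mu=\sigma_{\min}(A_1)^2,\qquad L=\sigma_{\max}(A_1)^2,\qquad\rho=\sigma_{\max}(A_2)/\sigma_{\min}(A_1).$$

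For this model, Liao and Kyrillidis require $\rho=O(\kappa^{-3/4})$. Theorem 4 with $\mathcal B=\mathbb R^d$ gives linear convergence for every $A_2$ and every initialization. A constant-factor reduction takes $O(\sqrt\kappa)$ steps when $\rho=O(1)$, and $o(\kappa)$ steps when $\rho=o(\kappa^{1/3})$.

### 4.2 Deep ReLU Neural Networks

Consider a ReLU network with a linear last layer and squared loss. Following Liao and Kyrillidis, let $\mathcal X$ be a subspace of last-layer weights whose dimension is the number of scalar labels. Suppose that, for $u$ in a compact convex set $\mathcal B_2$, the linear map from $\mathcal X$ to the predictions has singular values in $[\sqrt\mu,\sqrt L]$. Let $\mathcal B_1$ be a ball containing the interpolating points $x^\star(u)$.

Assumptions 1–3 then hold in the local sense of Theorem 4 with $\rho=G/\sqrt\mu$, where $G$ bounds the backpropagated Jacobian in $u$ on $\mathcal B$. No smallness of $G$ is needed. What remains is the radius condition $R\gg\sqrt{(1+\rho)\Delta/\mu}$. We do not translate it into a width requirement here.

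## 5 Conclusion

Hidden partial strong convexity suffices for acceleration, and its optimal exponent on smooth objectives is $3/4$. Three questions remain. We have not determined whether the term $\rho^3$ in the non-smooth rate is necessary. Our lower bound does not cover methods that exploit a promise that $\mathcal X$ is a coordinate subspace. Finally, our upper bounds use random extrapolation, and we make no claim for $s_k=1$.

## References

- N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 2019.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
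- K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. *ICLR*, 2025.
- J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
- J. Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
- O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
- S. Kassing and S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint, 2024.
- B. Kirchheim and J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris*, 2001.
- H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
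- F. Liao and A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. *ALT*, 2024. arXiv:2306.08109.
- J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. *ICML*, 2021.
- J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

(i) Differentiate $\sqrt{f-f^\star+\varepsilon}$ along a line in the variable $u$, apply Assumption 3, and let $\varepsilon\to0$. This shows that $\sqrt{f-f^\star}$ is $\rho\sqrt{\mu/2}$-Lipschitz in $u$. By Assumptions 1 and 2,
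$$\frac\mu2\|x^\star(u)-x^\star(u')\|^2\le f(x^\star(u),u')-f^\star\le\frac{\mu\rho^2}2\|u-u'\|^2.$$

(ii) The function $\Theta_u(x,z)=f(x,z)-L\|z-u\|^2$ is $\mu$-strongly convex in $x$ and $L$-strongly concave in $z$. Let $(\hat x(u),\hat z(u))$ be its unique saddle point. Then
$$f(\hat x(u),u)=\Theta_u(\hat x(u),u)\le\Theta_u(\hat x(u),\hat z(u))=\min_x\Theta_u(x,\hat z(u))\le\bar f.$$

Let $(x,z)$ and $(x',z')$ be the saddle points for $u$ and $u'$. Each of the differences
$$\Theta_u(x',z)-\Theta_u(x,z'),\qquad\Theta_{u'}(x,z')-\Theta_{u'}(x',z)$$
is at least $\frac\mu2\|x-x'\|^2+\frac L2\|z-z'\|^2$. The values of $f$ cancel in their sum, so
$$\mu\|x-x'\|^2+L\|z-z'\|^2\le2L\langle z-z',u-u'\rangle\le L\|z-z'\|^2+L\|u-u'\|^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Drop the index $k$ and mark the next iterate by $+$. By (2), $a\Lambda\le1/16$ and $\beta\in[1/2,1)$. The chain rule and Fubini's theorem give
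$$\mathbb Ef(y)-f(w)=\int_0^\infty\langle\nabla f(w+t\beta v),\beta v\rangle e^{-t}\,dt=\mathbb E\langle g,\beta v\rangle.\tag{5}$$

Put $m=\beta v+a\xi(w^+)$, so that $P^+=\|m-\eta g\|^2/(2\eta)$. Since $\|\xi(w^+)-\xi(y)\|\le\Lambda\eta\|g\|$, expanding the square gives
$$P^+\le\frac{\|m\|^2}{2\eta}-\langle g,\beta v\rangle-a\langle g,\xi(y)\rangle+\frac9{16}\eta\|g\|^2.\tag{6}$$

Write $m=\beta p+(1-\beta)q$, where $p=v+a\xi(w)$ and
$$q=a\xi(y)+\frac1{8\Lambda}\Big(\beta\big(\xi(y)-\xi(w)\big)+\xi(w^+)-\xi(y)\Big).$$
Then $\|q\|\le a\|\xi(y)\|+\frac18(s\|v\|+\eta\|g\|)$.

Let $X^2=\mathbb E\|\xi(y)\|^2$ and $Y^2=\mathbb E\|g\|^2$. Since $\mathbb Es\le1$, we have $\|\xi(w)\|\le X+\Lambda\|v\|$. Combined with $\|v\|\le\|p\|+a\|\xi(w)\|$, this gives $\|v\|\le\frac{16}{15}(\|p\|+aX)$. Using $\mathbb Es^2\le2$ and Minkowski's inequality,
$$\mathbb E\|q\|^2\le\Big(\frac15\|p\|+\frac65aX+\frac\eta8Y\Big)^2\le\frac18\|p\|^2+5a^2X^2+\frac{\eta^2}{16}Y^2.$$

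By convexity, $\|m\|^2\le\beta\|p\|^2+(1-\beta)\|q\|^2$. Since $\frac78(1-\beta)\ge a$ and $40a^2\Lambda\le\eta\mu$,
$$\mathbb E\|m\|^2\le(1-a)\|p\|^2+a\eta\mu X^2+\frac{\eta^2}{16}Y^2.$$
Insert this in the expectation of (6) and add (5). The coefficient of $\eta Y^2$ is $\frac9{16}+\frac1{32}\le\frac34$, which proves the lemma. $\blacksquare$

### A.3 Proof of Theorems 1 and 3

Here $\eta\mu\Lambda\le(1+\sqrt\kappa)/(2\kappa)\le1$. Smoothness gives $f(w_{k+1})\le f(y_k)-\frac34\eta\|g_k\|^2$. By (3),
$$Z_k\ge(1+a)f(y_k)-\frac34\eta\|g_k\|^2+P_{k+1}\ge(1+a)\phi_{k+1}.$$
Lemma 2 yields $\mathbb Ef(w_k)\le\mathbb E\phi_k\le(1+a)^{-k}\phi_0$.

It remains to bound $\phi_0$. Recall that $\bar f=0$, and put $D=-\min_xf(x,u_0)\ge0$. Strong convexity gives
$$\|\xi(w_0)\|^2\le2\|x_0-x^\star(u_0)\|^2+2\|\hat x(u_0)-x^\star(u_0)\|^2\le\frac4\mu(\Delta+D).$$
Thus $P_0=\frac{\mu}{512\Lambda}\|\xi(w_0)\|^2\le\Delta+D$. Since $f(w_0)=\Delta-D$, we get $\phi_0\le2\Delta$.

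Substituting (2) proves Theorem 1. For Theorem 3, use also $\Lambda\le2\sqrt\kappa$. $\blacksquare$

### A.4 Proof of Theorem 4

Normalize $f^\star=0$. The proof of Lemma 1(i) applies on $\mathcal B$. Extend $x^\star$ by composing it with the projection onto $\mathcal B_2$, so that $\xi$ is globally $\Lambda$-Lipschitz. On $\mathcal B$ we have (3) and
$$\frac\mu2\|\xi\|^2\le f,\qquad\|\nabla f\|^2\le2(L+\mu\rho^2)f.\tag{7}$$
In particular, $\sqrt f$ is Lipschitz and $\nabla f$ has linear growth there. As before, $\phi_0\le2\Delta$.

The choice of $\eta$ gives $\eta\mu\Lambda\le1$: use the first bound on $\eta$ when $\rho\le1$, and the second otherwise. It also gives $\vartheta:=\eta\mu\rho^2\le2a/27$.

**Step 1: approximate descent.** Let $y=(x,u)$ and $w^+=y-\eta g$ lie in $\mathcal B$, where $g=\nabla f(y)=(g^x,g^u)$. The point $y'=(x-\eta g^x,u)$ also lies in $\mathcal B$. Smoothness in $x$ and the Lipschitz bound on $\sqrt f$ in $u$ give
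$$f(y')\le f(y)-\frac34\eta\|g^x\|^2,\qquad\sqrt{f(w^+)}\le\sqrt{f(y')}+\vartheta\sqrt{f(y)}.$$
Hence $f(w^+)\le f(y')+3\vartheta f(y)$. Since $\frac34\eta\|g^u\|^2\le\frac32\vartheta f(y)$ and $\frac92\vartheta\le a/3$,
$$f(w^+)\le(1+a/3)f(y)-\frac34\eta\|g\|^2.\tag{8}$$

**Step 2: contraction until exit.** Let $\mathcal E_k$ be the event that $y_0,w_1,\dots,y_{k-1},w_k\in\mathcal B$. On this event, let $S\le\infty$ be the time at which the ray $w_k+s\beta v_k$ leaves $\mathcal B$.

For the analysis, truncate step $k$: replace $s_k$ by $\min(s_k,S)$, and set $g_k=0$ if $s_k\ge S$. Identity (5) remains true, with the integral taken over $[0,S]$. The rest of the proof of Lemma 2 uses only the Lipschitz bound on $\xi$ and the two moment bounds on $s$. So $\mathbb E_kZ_k\le\phi_k$ holds for the truncated step.

If $s_k\ge S$, then $Z_k\ge0$ by (7). Otherwise (3) gives
$$Z_k\ge(1+a)f(y_k)-\frac34\eta\|g_k\|^2+P_{k+1},$$
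and (7) gives $\eta\|g_k\|^2\le(1+2\vartheta)f(y_k)\le(1+a)f(y_k)$. In both cases, $Z_k\ge\frac\eta4\|g_k\|^2\ge0$.

On $\mathcal E_{k+1}$ the step is almost surely not truncated, and (8) gives $Z_k\ge(1+a/2)\phi_{k+1}$. By induction,
$$\mathbb E[\phi_k\mathbf 1_{\mathcal E_k}]\le2(1+a/2)^{-k}\Delta,$$
which proves the convergence bound.

**Step 3: probability of exit.** On $\mathcal E_k$ we have
$$\|v_k\|\le\sqrt{2\eta P_k}+a\|\xi(w_k)\|\le2\sqrt{\eta\phi_k},\qquad\mathbb E_k\,\eta\|g_k\|\le2\sqrt{\eta\phi_k}.$$
The expected length of the truncated path, up to and including the exit step, is therefore at most
$$\sum_{k\ge0}4\sqrt{2\eta\Delta}\,(1+a/2)^{-k/2}\le\frac{20\sqrt{2\eta\Delta}}a\le500\sqrt{\frac{\Lambda\Delta}\mu}.$$
An exit requires length at least $R$. Markov's inequality completes the proof. $\blacksquare$

## Appendix B. Proof of Theorem 2

Notation in this appendix is local. Fix integers $N,\tau\ge1$, and set $J=\lceil T/\tau\rceil$ and $n=J+N$. The constants $C,C_1,C_2$ are absolute.

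### B.1 A PL Chain

Let $\sigma:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
$$\psi(s,t)=4\sigma(s)\Big(1+\sin\frac{t-1}2\Big),\qquad h(s,t)=t^2+3-\psi(s,t).$$
The Hessian of $h$ is bounded, $\partial_t^2h\ge1$, and $-C\le\partial_sh\le0$. For $s\ge\frac12$, we have $\partial_sh=0$, and $h(s,\cdot)$ has minimum $0$ at $t=1$. It follows that $h\ge0$ everywhere. Also, $h(s,0)\le3$ and $h\ge t^2-5$.

Let $\omega_j=e^{-j/(2N)}$ and $b_0=1$. For $c=(a_1,b_1,\dots,a_n,b_n)$, put
$$\bar H(c)=\sum_{j=1}^n\Big[\omega_j^2\,h\Big(\frac{b_{j-1}}{\omega_{j-1}},\frac{a_j}{\omega_j}\Big)+\frac12(a_j-b_j)^2\Big].$$
This function is nonnegative and vanishes only when $a_j=b_j=\omega_j$ for all $j$. It satisfies $\bar H(c)\ge\frac14\|c\|^2-5N$.

**Lemma 3.** *For an absolute constant $C_1\ge1$, the function $\bar H$ is $C_1$-smooth and $\bar H\le C_1N\|\nabla\bar H\|^2$. If $b_j\le\omega_j/4$ for all $j\ge J$, then $\bar H(c)\ge(1-e^{-1})e^{-J/N}\bar H(0)$.*

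*Proof.* Each coordinate occurs in at most two summands, and $\omega_j\le\omega_{j-1}$. This gives smoothness.

Write
$$\partial_{a_j}\bar H=q_j+a_j-b_j,\qquad\partial_{b_j}\bar H=p_j+b_j-a_j.$$
Here $q_j=\omega_j\partial_th$ comes from summand $j$, and $p_j\in[-C\omega_j,0]$ comes from summand $j+1$, with $p_n=0$. Let $D_j=|\partial_{a_j}\bar H|+|\partial_{b_j}\bar H|$. Both $|q_j|$ and $|a_j-b_j|$ are at most $D_j+|p_j|$. By strong convexity in $t$, summand $j$ is at most
$$\omega_j^2\min_th(b_{j-1}/\omega_{j-1},t)+2D_j^2+2p_j^2.$$

Let $i$ be the first index with $b_i<\omega_i/2$. The first and last terms above vanish for $j<i$, and for all $j$ if no such index exists. Therefore
$$\bar H\le4\|\nabla\bar H\|^2+C\sum_{j\ge i}\omega_j^2\le4\|\nabla\bar H\|^2+2CN\omega_i^2,$$
where the last term is absent if $i$ does not exist.

If $a_i\ge\frac34\omega_i$, then $\partial_{b_i}\bar H\le-\omega_i/4$. Otherwise, since $b_{i-1}\ge\omega_{i-1}/2$, we have $\partial_{a_i}\bar H+\partial_{b_i}\bar H\le q_i\le-\omega_i/4$. In both cases $\omega_i\le4D_i$, and the PL inequality follows.

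Finally, $\bar H(0)\le3\sum_{j\ge1}\omega_j^2$, while the hypothesis of the last claim gives $\bar H(c)\ge3\sum_{j=J+1}^{J+N}\omega_j^2$. $\blacksquare$

### B.2 Lengthening the Links

Define a symmetric matrix $K_0$ on $\mathbb R^{3\tau}$ by
$$r^\top K_0r=\|r\|^2+45\tau^2\sum_{i<3\tau}(r_i-r_{i+1})^2.$$
It fixes constant vectors. On their orthogonal complement, $\|r\|^2\le9\tau^2\sum_i(r_i-r_{i+1})^2$, so $K_0\succeq6I$ there.

Let $\iota_a$ and $\iota_b$ be the normalized indicators of the first and last $\tau$ coordinates. By symmetry and the spectral bound,
$$\alpha:=\iota_a^\top K_0^{-1}\iota_a=\iota_b^\top K_0^{-1}\iota_b\le1,\qquad\gamma:=\iota_a^\top K_0^{-1}\iota_b\in\big[\tfrac13-\tfrac16,\,1\big].$$

Write $w=(c,z,r)\in\mathbb R^d$, with $c,z\in\mathbb R^{2n}$. The vector $r$ consists of blocks $r_1,\dots,r_n\in\mathbb R^{3\tau}$ followed by padding coordinates. Let $K$ act as $K_0$ on each block and as the identity on the padding, so that $I\preceq K\preceq181\tau^2I$.

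For a small absolute constant $\theta\le1/4$, let $Bc$ have blocks $\theta(a_j\iota_a+b_j\iota_b)$ and zero padding. Define
$$H=\theta^2\gamma\bar H,\qquad y=K^{1/2}r-K^{-1/2}Bc,\qquad F_0(w)=H(c)+\frac12\|z\|^2+\frac12\|y\|^2.$$
We require $\theta^2C_1\le1$. Then $H$ is $1$-smooth and nonnegative. With $M=6C_1N/\theta^2\ge1$, we have
$$\tfrac12\|\nabla H\|^2\le H\le M\|\nabla H\|^2,\qquad H(c')\le2H(c)+\|c-c'\|^2.\tag{9}$$

When $F_0$ is expanded, the terms $\pm\theta^2\gamma a_jb_j$ cancel. Thus $a_j$ and $b_j$ interact only through the block $r_j$. We can write
$$F_0(w)=\mathrm{const}+\frac12\|w\|^2+\sum_i\lambda_i\ell_i(w)^2-\Psi(c),\qquad\Psi(c)=\theta^2\gamma\sum_j\omega_j^2\,\psi\Big(\frac{b_{j-1}}{\omega_{j-1}},\frac{a_j}{\omega_j}\Big),$$
where the $\ell_i$ are linear forms. The weighted squares are of three types:

1. The terms $\frac{45}2\tau^2(r_{j,i}-r_{j,i+1})^2$.
2. The terms $-\frac12a_j^2$ and $-\frac12b_j^2$.
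3. The terms $\pm\frac\theta4(\langle\iota_a,r_j\rangle\mp a_j)^2$, $\ \pm\frac\theta4(\langle\iota_b,r_j\rangle\mp b_j)^2$, $\ \theta^2\frac{\alpha+3\gamma}2a_j^2$ and $\theta^2\frac{\alpha+\gamma}2b_j^2$.

The squares of type 3 satisfy $\sum|\lambda_i|\ell_i(w)^2\le\theta\|w\|^2$.

Assign *levels* to the coordinates as follows.

- The coordinate $a_j$ and the first $\tau$ entries of $r_j$ have level $(j-1)(\tau+1)+1$.
- The middle $\tau$ entries of $r_j$ have the next $\tau$ levels, in order.
- The coordinate $b_j$ and the last $\tau$ entries of $r_j$ have level $j(\tau+1)+1$.
- The entries of $z$ have level $\infty$. The padding has no level.

Each $\ell_i$ involves at most two consecutive levels, and each summand of $\Psi$ involves one level.

### B.3 A Robust Chain

Let $\langle w\rangle=\sqrt{1+\|w\|^2}$. For small $\delta>0$, put $\chi(w)=1-\sigma(\sqrt\delta\langle w\rangle)$. With the same constant term as in $F_0$, define
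$$F(w)=\mathrm{const}+\frac12\|w\|^2+\sum_i\lambda_i\big(|\ell_i(w)|-\delta\langle w\rangle\big)_+^2-\chi(w)\Psi(c)+\sqrt\delta\langle w\rangle^2.$$

For $t\ge1$, let $\mathcal Z_t$ be the open set on which every coordinate of level at least $t$ has absolute value below $\delta\langle w\rangle/(2\tau)$. These sets increase with $t$ and contain $0$.

The notation $O_*$ hides constants that may depend on $N,\tau,n$, but not on $\delta$, $d$ or $w$. All smallness requirements on $\delta$ are likewise independent of $d$.

**Lemma 4.** *For a sufficiently small absolute constant $\theta$ and all sufficiently small $\delta$:*

*(a) $0\le F-F_0\le2\sqrt\delta\langle w\rangle^2$ and $\|\nabla F-\nabla F_0\|=O_*(\sqrt\delta\langle w\rangle)$.*

*(b) The gradient of $F$ is Lipschitz. Almost everywhere, for all $\nu=(\nu_c,\nu_z,\nu_r)$,*
$$\|\nu_z\|^2+\|\nu_r\|^2-\tfrac1{10}\|\nu\|^2\le\nu^\top\nabla^2F\,\nu\le2\|\nu\|^2+\nu_r^\top K\nu_r.$$

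*(c) On $\mathcal Z_t$, $F$ equals a differentiable function $F_t$ that depends only on $\|w\|$ and the coordinates of level at most $t$.*

*(d) On $\mathcal Z_T$, we have $\langle w\rangle^2=O_*(F_0(w))$ and $F(w)\ge\frac12e^{-J/N}F(0)$.*

*Proof.* (a) Modifying the squares changes the value by $O_*(\delta\langle w\rangle^2)$ and the gradient by $O_*(\delta\langle w\rangle)$. The function $(1-\chi)\Psi$ and its gradient are $O_*(1)$, and they vanish unless $\langle w\rangle\ge\frac14\delta^{-1/2}$. Hence its value is $O_*(\delta\langle w\rangle^2)$ and its gradient is $O_*(\sqrt\delta\langle w\rangle)$. The added term $\sqrt\delta\langle w\rangle^2$ dominates the changes in value.

(b) We have $\|\nabla\langle w\rangle\|\le1$ and $\|\nabla^2\langle w\rangle\|\le1/\langle w\rangle$. Each modified square therefore has a Lipschitz gradient. Almost everywhere, its Hessian is either $0$ or $2\nabla\ell_i\nabla\ell_i^\top+O_*(\delta)$. Also, $\nabla^2(\chi\Psi)=\chi\nabla^2\Psi+O_*(\sqrt\delta)$ and $\|\nabla^2\Psi\|\le C\theta^2$.

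Up to $O_*(\sqrt\delta)\|\nu\|^2$, type 1 contributes between $0$ and $\nu_r^\top(K-I)\nu_r$, and type 2 between $-\|\nu_c\|^2$ and $0$. Type 3 and $\Psi$ contribute at most $(2\theta+C\theta^2)\|\nu\|^2$ in absolute value. Add $\|\nu\|^2$, and take first $\theta$ and then $\delta$ small.

(c) Obtain $F_t$ from $F$ by deleting every square and every summand of $\Psi$ that involves a level above $t$. A deleted form $\ell_i$ involves only levels at least $t$, and its coefficients have absolute sum at most $2\tau$. Its modified square thus vanishes on $\mathcal Z_t$.

A deleted summand of $\Psi$ has $j\ge2$. At points of $\mathcal Z_t$ where $\chi\ne0$, we have $|b_{j-1}|\le\sqrt\delta\le\omega_n/4$, so this summand vanishes too.

(d) The coordinates $b_j$ with $j\ge J$ have level at least $T$. If $w\in\mathcal Z_T$ and $\langle w\rangle\le\delta^{-1/2}$, Lemma 3 gives
$$F_0(w)\ge(1-e^{-1})e^{-J/N}F_0(0)>0.\tag{10}$$
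Since $\|r\|\le\|y\|+\theta\|c\|$ and $\bar H\ge\frac14\|c\|^2-5N$, we have $\langle w\rangle^2=O_*(1+F_0(w))$ everywhere. For small $\delta$, this proves (10) also when $\langle w\rangle>\delta^{-1/2}$. The first claim now follows, and the second follows from (10) and (a). $\blacksquare$

### B.4 Hiding a Strongly Convex Subspace

Set
$$\mathcal X=\{w:c=z\},\qquad u=c-z,\qquad x=(z,y).$$
The pair $(u,x)$ is a linear, non-orthogonal system of coordinates. The translates of $\mathcal X$ are the level sets of $u$. From $c=u+z$ and $\|r\|\le\|y\|+\theta\|c\|$, we get
$$\|w\|^2\le4\|u\|^2+4\|x\|^2.\tag{11}$$
Put
$$\mu_0=\frac1{10^4M},\qquad Q(w)=30M\|u\|^2-\frac{\mu_0}2\|w\|^2.$$
The function $F+Q$ is convex, by Lemma 4(b) and the bound $\|w\|^2\le2\|u\|^2+3\|z\|^2+\|r\|^2$.

**Lemma 5.** *For sufficiently small $\delta$, there is a function $f$ that equals $F$ on $\mathcal Z_T$, has $f^\star=0$, and satisfies Assumptions 1–4 for the subspace $\mathcal X$ with parameters*
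$$\mu_0,\qquad L_0=124M+1448\tau^2,\qquad\rho_0^2=124M/\mu_0.$$

*Proof.* **Step 1: placing the minimizers.** Define
$$\zeta(v)=\frac{20H(v)\nabla H(v)}{\|\nabla H(v)\|^2},$$
with $\zeta=0$ at the unique zero of $H$. By (9),
$$\langle\nabla H,\zeta\rangle=20H,\qquad\|\zeta\|^2\le400MH,\qquad\zeta\text{ is }40M\text{-Lipschitz}.\tag{12}$$
For the last claim, note that $\zeta$ is continuous, and locally Lipschitz where $H>0$. The derivative of $p\mapsto p/\|p\|^2$ has norm $\|p\|^{-2}$, so $\|D\zeta\|\le20(1+M)$ almost everywhere.

Let $x^\star(v)=(-\zeta(v),0)$, and let $w^\star(v)$ be the point with coordinates $u=v$ and $x=x^\star(v)$. Define
$$G(w)=\inf_v\big\{30M\|u-v\|^2+2\|x-x^\star(v)\|^2\big\}.$$
Call a function $q$ *admissible* if $q+Q$ is convex and $q\le\min(F,G)$. Let $f$ be the supremum of all admissible functions.

**Step 2: partial strong convexity and Assumption 2.** Consider $q_v(w)=-Q(w-w^\star(v))$, for which $q_v+Q$ is affine. By (11) and (12), for every $v'$,
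$$\begin{aligned}
q_v(w)&\le2\mu_0\|x-x^\star(v)\|^2-29M\|u-v\|^2\\
&\le4\mu_0\|x-x^\star(v')\|^2+M\|v-v'\|^2-29M\|u-v\|^2\\
&\le4\mu_0\|x-x^\star(v')\|^2+2M\|u-v'\|^2.
\end{aligned}$$
Hence $q_v\le G$. Taking $v'=u$ and using (12) and (9),
$$q_v(w)\le8\mu_0\|x\|^2+0.32H(u)\le8\mu_0\|x\|^2+0.64H(c)+0.32\|z\|^2\le F_0(w)\le F(w).$$

So each $q_v$ is admissible. Thus $f$ is finite and $f+Q$ is convex. In particular, $f$ is $\mu_0$-strongly convex along $\mathcal X$. Moreover, $f(w)\ge q_u(w)\ge0$ and $f(w^\star(v))\le G(w^\star(v))=0$. Every translate of $\mathcal X$ therefore contains a global minimizer.

**Step 3: smoothness and coupling.** Let $S(\nu)=124M\|\nu\|^2+8\nu_r^\top K\nu_r$. This form bounds the Hessian of $F$. It also bounds the Hessian of each quadratic defining $G$, because $\|u\|^2\le2\|w\|^2$ and $\|x\|^2\le\|w\|^2+2r^\top Kr$. Hence both $\Phi=F$ and $\Phi=G$ satisfy
$$\Phi(w+\nu)+\Phi(w-\nu)-2\Phi(w)\le S(\nu).\tag{13}$$

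It follows that $\frac12\big(f(\cdot+\nu)+f(\cdot-\nu)-S(\nu)\big)$ is admissible, and so is at most $f$. Thus $f$ also satisfies (13). Convexity of $f+Q$ bounds the same second difference below by $-120M\|\nu\|^2$. A continuous function whose second differences are bounded in absolute value by $L_0\|\nu\|^2$ is $L_0$-smooth. This proves Assumptions 1 and 4.

Every $\nu\in\mathcal X^\perp$ has $\nu_r=0$, so
$$0\le f(w+\nu)\le f(w)+\langle\nabla f(w),\nu\rangle+62M\|\nu\|^2.$$
Minimizing over such $\nu$ gives $\|\nabla_2f\|^2\le248Mf$, which is Assumption 3.

**Step 4: tangents on $\{z=0\}$ pass below $G$.** Let $\hat w$ have coordinates $\hat u$ and $\hat x=(0,\hat y)$. Put $\hat H=H(\hat u)$ and $p=\nabla H(\hat u)$. The affine tangent of $F_0$ at $\hat w$ is
$$\mathcal T(w)=\hat H+\langle p,u-\hat u\rangle+\langle p,z\rangle+\langle\hat y,y\rangle-\tfrac12\|\hat y\|^2.$$
We claim that
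$$\mathcal T(w)-Q(w-\hat w)\le G(w)-\tfrac14F_0(\hat w)-\tfrac{\mu_0}2\|w-\hat w\|^2.\tag{14}$$

Fix $v$, and let $D=\|x-x^\star(v)\|^2=\|z+\zeta(v)\|^2+\|y\|^2$. By (9), (12) and Young's inequality,
$$\begin{aligned}
\langle p,u-\hat u\rangle+\langle p,z+\zeta(v)\rangle&\le2\hat H+\tfrac12\|u-\hat u\|^2+\tfrac12\|z+\zeta(v)\|^2,\\
\langle\hat y,y\rangle-\tfrac12\|\hat y\|^2&\le\|y\|^2-\tfrac14\|\hat y\|^2,\\
-\langle p,\zeta(v)\rangle&\le-20H(v)+20\sqrt{MH(v)}\,\|\hat u-v\|\\
&\le-10H(v)+10M\|\hat u-v\|^2.
\end{aligned}$$
Add these bounds. Then use $4\hat H\le8H(v)+4\|\hat u-v\|^2$ and $\|\hat u-v\|^2\le2\|u-\hat u\|^2+2\|u-v\|^2$ to obtain
$$\mathcal T(w)\le-\hat H-\tfrac14\|\hat y\|^2-2H(v)+29M\|u-\hat u\|^2+28M\|u-v\|^2+D.$$

By (11) and (12),
$$\mu_0\|w-\hat w\|^2\le4\mu_0\|u-\hat u\|^2+8\mu_0\big(D+400MH(v)+\|\hat y\|^2\big).$$
The sum of the last two displays gives
$$\mathcal T(w)-30M\|u-\hat u\|^2+\mu_0\|w-\hat w\|^2\le30M\|u-v\|^2+2D-\hat H-\tfrac18\|\hat y\|^2.$$
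Taking the infimum over $v$ proves (14).

**Step 5: $f=F$ on $\mathcal Z_T$.** For $w'\in\mathcal Z_T$, define
$$q(w)=F(w')+\langle\nabla F(w'),w-w'\rangle-Q(w-w').$$
The function $q+Q$ is the tangent at $w'$ of the convex function $F+Q$. Hence $q\le F$.

Obtain $\hat w$ from $w'$ by setting $z=0$ and keeping $c$ and $r$. Then $\|w'-\hat w\|=O_*(\delta\langle w'\rangle)$ and $F_0(\hat w)=F_0(w')-\frac12\|w'-\hat w\|^2$. For small $\delta$, Lemma 4(d) gives $\langle w'\rangle^2=O_*(F_0(\hat w))$.

The difference between $q$ and the left side of (14) is affine in $w$. By Lemma 4(a), its value at $\hat w$ is $O_*(\sqrt\delta\langle w'\rangle^2)$ and its gradient is $O_*(\sqrt\delta\langle w'\rangle)$. It is therefore at most
$$O_*(\sqrt\delta)\big(F_0(\hat w)+\|w-\hat w\|^2\big).$$
For small $\delta$, the slack in (14) absorbs this error, uniformly in $w'$. So $q\le G$, and $q$ is admissible. Thus $F(w')=q(w')\le f(w')\le F(w')$. $\blacksquare$

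### B.5 Putting Things Together

**Parameters.** Since $M$ is an absolute multiple of $N$, there is an absolute constant $C_2\ge1$ with
$$\rho_0\le C_2N,\qquad L_0/\mu_0\le C_2(N^2+N\tau^2).$$
For $2C_2\le\rho\le\sqrt\kappa$, choose $N=\lfloor\rho/(2C_2)\rfloor$ and $\tau=\lfloor\sqrt{\kappa/\rho}\rfloor$. Then
$$\rho_0\le\rho,\qquad L_0/\mu_0\le\kappa,\qquad N\tau\ge\frac{\sqrt{\kappa\rho}}{8C_2}.$$
For every orthogonal matrix $U$, the function $f_U(w)=\frac\mu{\mu_0}f(U^\top w)$ satisfies Assumptions 1–4 with parameters $\mu,L,\rho$.

**Random rotation.** Fix $\delta$ as in Lemmas 4 and 5, and draw $U$ from Haar measure. Give each column of $U$ the level of the corresponding coordinate. There are $m=4n+3n\tau$ columns with a level.

Consider a simulated run of the algorithm in which query $t$ is answered using the function $\frac\mu{\mu_0}F_t(U^\top\cdot)$. By Lemma 4(c), its query $w_t$ depends only on the seed and on the columns of level below $t$. Given these, each column $U_i$ of level at least $t$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Chebyshev's inequality gives
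$$\mathbb P\Big(|\langle U_i,w_t\rangle|\ge\frac{\delta\langle w_t\rangle}{2\tau}\Big)\le\frac{4\tau^2}{\delta^2(d-m)}.$$

Take $d\ge m+40Tm\tau^2/\delta^2$. By a union bound, with probability at least $9/10$ we have $U^\top w_t\in\mathcal Z_t$ for all $t\le T$. Since $F_t=F=f$ on the open set $\mathcal Z_t$, the simulated run then coincides with the true run on $f_U$. Lemma 4(d) and the bound $J/N\le1+T/(N\tau)$ give
$$f_U(w_t)\ge\frac12e^{-J/N}f_U(0)\ge\frac16\exp\Big(-\frac{8C_2T}{\sqrt{\kappa\rho}}\Big)f_U(0)\qquad\text{for all }t\le T.$$

By averaging, some fixed $U$ has this property with probability at least $9/10$ over the seed. This proves Theorem 2 with $C=8C_2$. $\blacksquare$
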